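\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EP}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Strat}{\mathcal{S}}
\renewcommand{\Game}{\mathcal{G}}
\newcommand{\I}{\mathbf{1}}

\title{Optimal Equilibria in Multi-Player Competitive Games:\\ A $2\times 2$ Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
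\maketitle

\begin{abstract}
A finite weakly unilaterally competitive game, with any number of players and strategies, is shown to have an optimal equilibrium in pure strategies provided that none of its $2\times2$ subgames is of matching pennies type. The condition is also necessary if an optimal equilibrium is required in every subgame. This extends the existence theorems of Guo \cite{guo} and Guo and Rutkowski \cite{gr-affine} for stopping games with affine payoffs, the theorem of Iimura \cite{iimura} for finite unilaterally competitive games, and the saddle point theorem of Shapley \cite{shapley}. Existence persists for compact strategy sets with continuous payoffs. For single period $m$-player stopping games satisfying the two conditions, linear or not, an optimal equilibrium and the value are constructed from at most $m+1$ payoff vectors. Recursive stochastic games built from finitely many such periods are solved by backward induction.

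\medskip
\noindent\textbf{Keywords:} Dynkin game, stopping game, weakly unilaterally competitive game, optimal equilibrium, saddle point.\\
\noindent\textbf{AMS Subject Classification:} 91A06, 91A10, 91A15, 60G40.
\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{dynkin}, two players with opposite interests each decide when to end the play. Its saddle points are the basis of Kifer's \cite{kifer} valuation of game options. For contracts with more parties, the role of the saddle point is taken by the \emph{optimal equilibrium}: a Nash equilibrium in which the strategy of each player secures his equilibrium payoff against all joint actions of the others. Guo and Rutkowski \cite{gr-pricing} showed that in a complete market, optimal equilibria lead to unique arbitrage prices for the tranches of a multi-person game option. Hedging leaves no room for randomisation, so the equilibria are needed in pure strategies.

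Guo \cite{guo} obtained such equilibria in the following game. Each player $k$ either exercises and takes $X_k$, or stays. If $\Eset$ is the set of those who exercise, a player who stays is paid
\begin{equation}\label{eqguo}
P_k-\frac{a_k}{1-\sum_{i\in\Eset}a_i}\sum_{i\in\Eset}(X_i-P_i),\qquad\text{where } a_i>0,\ \sum_{i=1}^m a_i\leq1 .
\end{equation}
The main theorems of \cite{guo} state that this game has an optimal equilibrium, and that its value is a projection of $\bm P$ onto an orthant. Guo and Rutkowski \cite{gr-affine} used linear complementarity to extend the existence result to affine redistributions governed by a $\mathcal K$-matrix, as well as certain singular matrices. Nie and Rutkowski \cite{nie} studied redistribution in continuous time. In each case the payoffs have a prescribed affine form.

The single period games just described are weakly unilaterally competitive (WUC) in the sense of Kats and Thisse \cite{kats}. In a WUC game every Nash equilibrium is optimal (see also De Wolf \cite{dewolf}), but there may be none, as in matching pennies. Iimura and Watanabe \cite{iw} proved existence for finite WUC games under symmetry and quasiconcavity assumptions. Iimura \cite{iimura} proved it for unilaterally competitive games with at least three players. There, a profitable deviation has to strictly harm \emph{every} opponent, which is unsuitable for stopping games because a player who exercises cannot be harmed. For two players, Shapley \cite{shapley} showed that a matrix has a saddle point whenever all of its $2\times2$ submatrices do. The same statement for Nash equilibria fails even in bimatrix games; see Boros et al.\ \cite{boros} for valid variants.

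The main result of this paper is Theorem \ref{thmmain}, which shows that Shapley's criterion holds in all finite WUC games. If no $2\times2$ subgame is of matching pennies type, then the game has an optimal equilibrium, and one can be reached from any strategy profile by profitable deviations. No linearity, symmetry or concavity is assumed, and ties between payoffs are allowed. The two conditions are exact in the following sense. Among finite games in which the indifference of a deviating player is shared by the others, they characterise those with an optimal equilibrium in every subgame. The existence of optimal equilibria in the single period games of \cite{guo,gr-affine}, in the finite games of \cite{iimura} and in the matrix games of \cite{shapley} follows as a special case. Of these results, only Shapley's is used in the proof.

For stopping games meeting the two conditions, Theorem \ref{thmconstruct} constructs the value and the smallest equilibrium exercise set. It applies, for instance, to every WUC stopping game in which no single opponent loses more from a deviation than the deviating player gains. The projection formula of \cite{guo} is extended to a family of nonlinear sharing rules, and the recursive multiple period game is solved for nonlinear stage payoffs. The results of \cite{gr-affine} on coalition values, and on Nash equilibria of affine games which are not WUC, are outside our scope.

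Section \ref{secprelim} fixes the terminology. Section \ref{secexist} proves the main theorem and discusses its hypotheses. Section \ref{secconstruct} treats single period stopping games, and Section \ref{secmulti} treats multiple periods. The proofs of the lemmas are collected in the Appendix.

\section{Optimal Equilibria and Squares}\label{secprelim}

A game $\Game$ consists of players $\Mset=\{1,\ldots,m\}$, non-empty strategy sets $\Strat_k$, and a payoff vector $\bm V(s)=[V_1(s),\ldots,V_m(s)]\in\R^m$ for each profile $s\in\Strat=\prod_k\Strat_k$. It is \emph{finite} if $\Strat$ is finite. All strategies in this paper are pure.

A \emph{move} is a pair $d=(k,x)$ with $x\in\Strat_k$, and $k$ is its \emph{owner}. We write $sd$ for the profile obtained from $s$ by replacing $s_k$ with $x$, and $sde$ for $(sd)e$. Moves with different owners commute. The move $d$ is \emph{profitable}, \emph{weakly profitable} or \emph{neutral} at $s$ if $V_k(sd)-V_k(s)$ is positive, non-negative or zero respectively. The notation $s\to s'$ means that a profitable move takes $s$ to $s'$. A (Nash) \emph{equilibrium} is a profile at which no move is profitable.

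\begin{definition}[Optimal Equilibrium \cite{guo}]
An equilibrium $z$ is \emph{optimal} if $V_k(s)\geq V_k(z)$ for all $k\in\Mset$ and all $s\in\Strat$ with $s_k=z_k$.
\end{definition}

An optimal equilibrium $z$ is a saddle point of each $V_k$, so
\[
V_k(z)=\sup_{s_k}\inf_{s_{-k}}V_k(s)=\inf_{s_{-k}}\sup_{s_k}V_k(s),\qquad k\in\Mset.
\]
The vector $\bm V^*=\bm V(z)$ is therefore independent of $z$. It is called the \emph{value} of the game.

\begin{definition}[Competitiveness]
The game is \emph{weakly unilaterally competitive} (WUC) if, for every profile $s$, every move $d$ with owner $k$, and every $l\neq k$,
\begin{equation}\label{eqW}
V_k(sd)\geq V_k(s)\quad\Longrightarrow\quad V_l(sd)\leq V_l(s).
\end{equation}
It has \emph{shared indifference} if $\bm V(sd)=\bm V(s)$ whenever $d$ is neutral at $s$.
\end{definition}

Shared indifference is the ``transference of decisionmaker indifference'' of Marx and Swinkels \cite{marx}. It is automatic when no player is ever indifferent between two distinct strategies. Applying \eqref{eqW} to a neutral move and to its reverse shows that WUC games have shared indifference, so the definition agrees with that of \cite{kats,guo}. Applying \eqref{eqW} to the reverse of $d$ also gives
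\begin{equation}\label{eqWW}
V_l(sd)<V_l(s)\quad\Longrightarrow\quad V_k(sd)>V_k(s).
\end{equation}
In words, a weakly profitable move helps no opponent, and a move which harms an opponent is profitable.

\begin{definition}[Subgame and Square]
A \emph{subgame} is obtained by replacing each $\Strat_k$ with a non-empty subset. All $m$ players are retained, and those with more than one strategy are \emph{active}. A \emph{square} is a subgame with at most two active players, each having two strategies. It is \emph{cyclic}, or of matching pennies type, if it has four profiles which can be labelled so that $s^1\to s^2\to s^3\to s^4\to s^1$. A finite WUC game without cyclic squares is called \emph{square-solvable}.
\end{definition}

A square has no equilibrium exactly when it is cyclic. Subgames inherit the WUC property and square-solvability. For two profiles $s$ and $z$, let $\B(s,z)$ denote the subgame $\prod_k\{s_k,z_k\}$. The \emph{distance} between $s$ and $z$ is the number of coordinates in which they differ.

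\begin{lemma}\label{lemopt}
Let $\Game$ be WUC.
\begin{enumerate}
\item[(a)] Every equilibrium is optimal.
\item[(b)] If $s$ and $z$ are both equilibria of $\B(s,z)$, then $\bm V$ is constant on $\B(s,z)$.
\end{enumerate}
\end{lemma}

Part (a) is known \cite{kats,dewolf}. Applied to a subgame, it says in particular that an equilibrium minimises the payoff of every inactive player over that subgame. The next lemma is Shapley's theorem in the present language.

\begin{lemma}[Two Active Players]\label{lemtwo}
A square-solvable game with at most two active players has an optimal equilibrium.
\end{lemma}

Both lemmas are proved in Appendix \ref{appprelim}.

\section{Existence of Optimal Equilibria}\label{secexist}

\subsection{The Main Theorem}

\begin{theorem}\label{thmmain}
For a finite game $\Game$ with shared indifference, the following are equivalent.
\begin{enumerate}
\item[(i)] Every subgame of $\Game$, including $\Game$ itself, has an optimal equilibrium.
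\item[(ii)] Every square of $\Game$ has an optimal equilibrium.
\item[(iii)] $\Game$ is WUC and has no cyclic square.
\end{enumerate}
In particular, every finite WUC game without cyclic squares has an optimal equilibrium and a value. In such a game, an optimal equilibrium can be reached from any profile by a finite sequence of profitable moves.
\end{theorem}

The proof is by induction on the number of players and rests on four lemmas. The first removes a player $n$ by letting him reply optimally to the others. For $t\in\Strat_{-n}=\prod_{k\neq n}\Strat_k$, set
\[
\phi_n(t)=\max_{y\in\Strat_n}V_n([t,y]),\qquad Y_n(t)=\{y\in\Strat_n: V_n([t,y])=\phi_n(t)\}.
\]
The \emph{reduced game} $\Game^n$ has players $\Mset\setminus\{n\}$ and payoffs $V^n_k(t)=\min_{y\in\Strat_n}V_k([t,y])$. If $\Game$ is WUC, then \eqref{eqW} gives
\begin{equation}\label{eqred}
V^n_k(t)=V_k([t,y])\qquad\text{for all } y\in Y_n(t),\ k\neq n.
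\end{equation}

\begin{lemma}[Reduced Game]\label{lemreduce}
If $\Game$ is square-solvable, then so is $\Game^n$. Moreover, $t\to t'$ in $\Game^n$ implies $\phi_n(t')\leq\phi_n(t)$.
\end{lemma}

When there are ties, an equilibrium of $\Game^n$ need not extend to an equilibrium of $\Game$. The other three lemmas deal with this difficulty. Adding a constant to a payoff function changes none of our notions, so the payoff vector at any one chosen profile may be taken to be $\bm 0$.

\begin{lemma}[Ranking]\label{lemrank}
Let $\Game$ be square-solvable and $\bm V(z)=\bm0$. There is a real function $\rho$ on the moves which are neutral at $z$, with the following property. If $e$ and $f$ are neutral at $z$ and have owners $i\neq j$, then
\[
V_i(zef)<0\quad\Longleftrightarrow\quad V_j(zef)>0,
\]
and these inequalities imply $\rho(e)<\rho(f)$.
\end{lemma}

\begin{lemma}[Improvement Paths]\label{lempath}
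If a square-solvable game has an equilibrium, then from every profile some equilibrium can be reached by a finite sequence of profitable moves.
\end{lemma}

\begin{lemma}[Three Moves]\label{lemcube}
Let $\Game$ be square-solvable and $\bm V(s)=\bm0$. Let $e$ be neutral at $s$ with owner $n$, and let $d$ and $f$ be moves with owners $p\neq n$ and $q\neq n$. If
\[
V_p(sd)>0>V_p(sed)\qquad\text{and}\qquad V_q(sf)\leq0<V_q(sef),
\]
then $p\neq q$, $V_q(sf)=0$ and $V_p(sdf)<0$.
\end{lemma}

These lemmas are proved in Appendices \ref{appreduce}--\ref{appcube}.

\begin{proof}[Proof of Theorem \ref{thmmain}]
Clearly (i) implies (ii). Assume (ii). Then no square is cyclic. If $d$ is profitable at $s$, the optimal equilibrium of the square $\{s,sd\}$ must be $sd$, so $V_l(s)\geq V_l(sd)$ for every $l$ other than the owner of $d$. Neutral moves are covered by shared indifference. Hence \eqref{eqW} holds, and (iii) follows.

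By Lemmas \ref{lemopt}(a) and \ref{lempath}, all remaining assertions follow once we show that every square-solvable game has an equilibrium. For $m\leq2$ this is Lemma \ref{lemtwo}. Let $m\geq3$ and assume the claim for $m-1$ players. By Lemma \ref{lemreduce}, both $\Game^1$ and $\Game^m$ have equilibria, and these are optimal.

\medskip\noindent(Step 1: a profile which guarantees its payoffs.) Let $r=[r_2,\ldots,r_m]$ be an equilibrium of $\Game^1$ and put $c=V^1_m(r)$. Since $r$ is optimal,
\begin{equation}\label{eqc}
V_m(s)\geq V_m^1(s_{-1})\geq c\qquad\text{whenever } s_m=r_m .
\end{equation}
Since $r_m$ is a best reply in $\Game^1$,
\[
c=\max_{y\in\Strat_m}\min_{x\in\Strat_1}V_m([x,r_2,\ldots,r_{m-1},y]).
\]
By Lemma \ref{lemtwo}, the subgame in which players $2,\ldots,m-1$ are held at $r$ has an optimal equilibrium. There player $m$ uses a best reply and receives his maximin payoff $c$. So $\phi_m(t^0)=c$ for some $t^0\in\Strat_{-m}$.

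Apply Lemma \ref{lempath} to $\Game^m$, starting from $t^0$. By Lemma \ref{lemreduce}, we reach an equilibrium $t$ of $\Game^m$ with $\phi_m(t)\leq c$. Put $z=[t,r_m]$. By \eqref{eqc}, $V_m(z)=\phi_m(t)=c$, so $r_m\in Y_m(t)$. For $k<m$ and $s_k=z_k$, the optimality of $t$ and \eqref{eqred} give $V_k(s)\geq V_k^m(s_{-m})\geq V_k^m(t)=V_k(z)$. After normalising $\bm V(z)=\bm0$, we have for every $k\in\Mset$
\begin{equation}\label{eqsafe}
V_k(s)\geq0\qquad\text{whenever } s_k=z_k .
\end{equation}
Let $\Dset$ be the set of moves which are profitable at $z$. None of them is owned by $m$. If $\Dset$ is empty we are done, so assume that it is not.

\medskip\noindent(Step 2: each move in $\Dset$ can be blocked.) Let $d\in\Dset$ have owner $p$. Say that a move $e$ \emph{blocks} $d$ if its owner is not $p$, it is neutral at $z$, and $V_p(zde)<0$. We claim that for any move $e\notin\Dset$ with owner $n\neq p$,
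\begin{equation}\label{eqblock}
V_p(zde)\leq0\quad\Longrightarrow\quad e\text{ blocks }d.
\end{equation}
Indeed, $V_p(zde)<V_p(zd)$, so $zd\to zde$ by \eqref{eqWW}. Using \eqref{eqsafe} and $e\notin\Dset$,
\[
V_n(zde)>V_n(zd)\geq0\geq V_n(ze).
\]
Hence $zde\to ze$, again by \eqref{eqWW}. The path $z\to zd\to zde\to ze$ cannot be completed to a cyclic square, so $V_n(ze)=0$. Thus $e$ is neutral at $z$, and $V_p(zde)<V_p(ze)=0$. This proves \eqref{eqblock}.

Now take $y\in Y_m(td)$ and $e=(m,y)$. Since $t$ is an equilibrium of $\Game^m$, we have $V_p(zde)=V_p^m(td)\leq0$. So every $d\in\Dset$ is blocked by a move of player $m$.

\medskip\noindent(Step 3: one move blocks all of $\Dset$.) Choose a move $e$ of player $m$ which blocks as many elements of $\Dset$ as possible. Suppose that it does not block $f\in\Dset$, and let $e'$ be a move of player $m$ which does. By the choice of $e$, some $d\in\Dset$ is blocked by $e$ but not by $e'$. Let $p$ and $q$ be the owners of $d$ and $f$, and put $s=ze'$. Then $\bm V(s)=\bm 0$ and $se=ze$, so $e$ is neutral at $s$. By \eqref{eqblock},
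\[
V_p(sd)>0>V_p(sed),\qquad V_q(sf)<0<V_q(sef).
\]
This contradicts the conclusion $V_q(sf)=0$ of Lemma \ref{lemcube}.

\medskip\noindent(Step 4: an equilibrium.) Let $\rho$ be the ranking at $z$ from Lemma \ref{lemrank}. Among the moves of all players which block every element of $\Dset$, choose $e$ with $\rho(e)$ maximal. Its owner $n$ owns no element of $\Dset$, and $\bm V(ze)=\bm0$. We show that $ze$ is an equilibrium.

Suppose that $f$, with owner $q$, is profitable at $ze$, so that $V_q(zef)>0$. If $q=n$, then $zef=zf$ and $f\in\Dset$, which is impossible. So $q\neq n$. Also $f\notin\Dset$, because $e$ does not block $f$. Therefore $V_q(zf)\leq0<V_q(zef)$. For each $d\in\Dset$, Lemma \ref{lemcube} with $s=z$ now shows that $f$ blocks $d$. In particular $f$ is neutral at $z$, and Lemma \ref{lemrank} gives $\rho(e)<\rho(f)$. This contradicts the choice of $e$ and completes the induction.
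\end{proof}

\subsection{Consequences and Limitations}

\begin{corollary}[Compact Games]\label{corcompact}
Let each $\Strat_k$ be a compact topological space and let $\bm V$ be continuous. If $\Game$ is WUC and has no cyclic square, then it has an optimal equilibrium.
\end{corollary}
\begin{proof}
For each move $d$, the set $C_d$ of profiles at which $d$ is not profitable is closed. Any finitely many moves are available in some finite subgame, and an equilibrium of that subgame lies in all the corresponding sets $C_d$. By Theorem \ref{thmmain} and compactness, $\bigcap_dC_d$ is non-empty. Its elements are equilibria, which are optimal by Lemma \ref{lemopt}(a).
\end{proof}

\begin{corollary}\label{cortwo}
Let $\Game$ be a WUC game which is finite, or has compact strategy sets and continuous payoffs. If every profitable move strictly lowers the payoffs of at least two players, then $\Game$ has an optimal equilibrium.
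\end{corollary}
\begin{proof}
Around a cyclic square, the payoff of an inactive player never increases, so it is constant. Each of the four moves would then harm at most one player. Hence there is no cyclic square.
\end{proof}

The setting of Iimura \cite{iimura} is the case in which $m\geq3$ and all $m-1$ opponents are harmed.

\begin{remark}
Without shared indifference, no test on subgames of bounded size can replace (ii). Let players $1,\ldots,n$ choose from $\{0,1\}$ and always receive $0$. Add two inactive players who receive $[0,1]$ if all choices are $0$, $[1,0]$ if all choices are $1$, and $[1,1]$ otherwise. An optimal equilibrium of a subgame is a profile minimising both of these payoffs. Every proper subgame has one, but the whole game does not.
\end{remark}

\begin{remark}
The last assertion of Theorem \ref{thmmain} says that the game is \emph{weakly acyclic}. Iimura \cite{iimura} proved this for his class of games. Fabrikant, Jaggard and Schapira \cite{fjs} proved it for finite games with a \emph{unique} equilibrium in each subgame, and showed that existence in each subgame is not enough in general. One cannot ask for every sequence of profitable moves to terminate. Take three players with $\bm V(000)=[6,6,6]$, $\bm V(111)=[3,3,3]$ and
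\[
\begin{array}{c|cccccc}
s&100&110&010&011&001&101\\\hline
\bm V(s)&[7,1,5]&[4,8,2]&[5,7,1]&[2,4,8]&[1,5,7]&[8,2,4]
\end{array}
\]
There are no ties and every profitable move harms both opponents, yet the six listed profiles form a cycle of profitable moves. In particular, the termination claimed for such games in \cite[Theorem 9.2]{luckraz} does not hold.
\end{remark}

\section{Construction of Value in Stopping Games}\label{secconstruct}

\begin{definition}[Stopping Game]
In a \emph{single period stopping game}, each player either exercises or stays. A profile is identified with its exercise set $\Eset\subseteq\Mset$. There is a vector $\bm X\in\R^m$ such that $V_k(\Eset)=X_k$ for $k\in\Eset$. The payoffs $V_k(\Eset)$ for $k\notin\Eset$ are arbitrary, and we write $\bm P=\bm V(\emptyset)$.
\end{definition}

Such a game has a cyclic square exactly when, for some $\Eset$ and distinct $i,j\notin\Eset$,
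\begin{equation}\label{eqcyc}
V_i(\Eset)<X_i<V_i(\Eset\cup\{j\})\qquad\text{and}\qquad V_j(\Eset\cup\{i\})<X_j<V_j(\Eset).
\end{equation}
The maximin and minimax payoffs of player $k$ are always both equal to $\max\{X_k,\mu_k\}$, where $\mu_k=\min_{\Eset\not\ni k}V_k(\Eset)$. The issue is to attain these $m$ numbers at one equilibrium, and to find it without inspecting $2^m$ profiles. The procedure below is a variant of the one given in \cite{guo} for the payoffs \eqref{eqguo}. In the affine case it corresponds to the method of Chandrasekaran \cite{chandra} for linear complementarity problems.

\begin{theorem}[Value by Successive Exercise]\label{thmconstruct}
Let $\Game$ be a WUC single period stopping game without cyclic squares. Define
\[
\Eset_0=\emptyset,\qquad\Eset_{r+1}=\Eset_r\cup\{k\in\Mset: V_k(\Eset_r)<X_k\},\qquad \Eset^*=\Eset_m .
\]
Then $\Eset^*$ is an optimal equilibrium, and it is contained in every equilibrium exercise set. The value is
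\[
V_k^*=V_k(\Eset^*)=\max\{X_k,\mu_k\},\qquad k\in\Mset.
\]
\end{theorem}
\begin{proof}
The sets $\Eset_r$ increase until two consecutive ones agree, so $\Eset_{m+1}=\Eset_m$. Hence no player outside $\Eset^*$ gains by exercising at $\Eset^*$.

Let $\Aset$ be an equilibrium of any subgame containing the profiles $\Eset_0,\ldots,\Eset_m$. We claim that $\Eset^*\subseteq\Aset$. If $k\in\Eset^*\setminus\Aset$, then $k$ may exercise in this subgame, so $V_k(\Aset)\geq X_k$. On the other hand, for some $r<m$ we have $k\notin\Eset_r$ and $V_k(\Eset_r)<X_k$. This contradicts the optimality of $\Aset$ in the subgame.

Applied to $\Game$, the claim shows that every equilibrium contains $\Eset^*$. Next consider the subgame in which the players outside $\Eset^*$ must stay. By Theorem \ref{thmmain} it has an equilibrium, which by the claim is $\Eset^*$. So no member of $\Eset^*$ gains by staying. Thus $\Eset^*$ is an equilibrium of $\Game$, and it is optimal by Lemma \ref{lemopt}(a).
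\end{proof}

\subsection{General Weights}

By \eqref{eqW}, a stopping game is WUC if and only if there are \emph{weights} $w_{ji}(\Eset)\geq0$ with
\begin{equation}\label{eqweights}
V_j(\Eset)-V_j(\Eset\cup\{i\})=w_{ji}(\Eset)\big(X_i-V_i(\Eset)\big)
\end{equation}
for all $\Eset$ and all distinct $i,j\notin\Eset$. The weight is the loss of $j$ per unit gained by $i$. It may depend on the payoffs in any way.

\begin{proposition}\label{propweights}
Suppose that \eqref{eqweights} holds with non-negative weights satisfying
\begin{equation}\label{eqproduct}
w_{ij}(\Eset)\,w_{ji}(\Eset)\leq1\qquad\text{for all }\Eset\text{ and all distinct } i,j\notin\Eset.
\end{equation}
Then there is no cyclic square, and Theorem \ref{thmconstruct} applies.
\end{proposition}
\begin{proof}
Suppose that \eqref{eqcyc} holds, and put $\alpha=X_i-V_i(\Eset)>0$ and $\beta=V_j(\Eset)-X_j>0$. By \eqref{eqweights}, the other two inequalities in \eqref{eqcyc} read $w_{ij}(\Eset)\beta>\alpha$ and $w_{ji}(\Eset)\alpha>\beta$. Their product contradicts \eqref{eqproduct}.
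\end{proof}

The constant $1$ cannot be raised. For $m=2$ and any non-negative weights with $w_{12}w_{21}>1$, the data $\bm X=\bm0$ and $\bm P=[-1,\beta]$ with $1/w_{12}<\beta<w_{21}$ give a game with no equilibrium.

\begin{remark}[Affine Games]
For the payoffs \eqref{eqguo}, direct substitution gives \eqref{eqweights} with
\[
w_{ji}(\Eset)=\frac{a_j}{1-a_i-\sum_{l\in\Eset}a_l}\in(0,1].
\]
This recovers the existence theorem of \cite{guo}.

In \cite{gr-affine}, the payoff for $\Eset\neq\Mset$ is $\bm V(\Eset)=\bm P+G_{\cdot\Eset}G_{\Eset\Eset}^{-1}(\bm X_\Eset-\bm P_\Eset)$. Optimal equilibria are obtained there when the matrix $G$ has non-positive off-diagonal entries, positive proper principal minors and $\det G\geq0$. Let $H$ be the Schur complement of $G_{\Eset\Eset}$ in $G$. The vector $\bm V(\Eset\cup\{i\})-\bm V(\Eset)$ is a combination of the columns of $G$ indexed by $\Eset\cup\{i\}$, and it vanishes on $\Eset$. Outside $\Eset$ it is therefore a multiple of column $i$ of $H$, so we may take $w_{ji}(\Eset)=-H_{ji}/H_{ii}$. Pivoting on a positive diagonal entry keeps off-diagonal entries non-positive, so $H_{ji}\leq0$. The principal minors of $H$ are ratios of principal minors of $G$, so $H_{ii}>0$ and $H_{ij}H_{ji}\leq H_{ii}H_{jj}$. Thus Proposition \ref{propweights} applies to these games too.

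The affine games depend on at most $m^2+2m$ parameters. In contrast, take \eqref{eqguo} with $\sum_ia_i<1$ and with $V_i(\Eset)\neq X_i$ for all $i\notin\Eset$. The weights lie in $(0,1)$, and they remain there when all $m2^{m-1}$ payoffs of staying players are perturbed slightly and independently. So Proposition \ref{propweights} covers a non-empty open set in the space of all stopping games.
\end{remark}

\subsection{Nonlinear Sharing Rules}

As an example, we distribute the cost of exercise by a parametric rule of the kind studied by Young \cite{young}, who also related such rules to separable convex minimisation. Let $g_0,g_1,\ldots,g_m$ be increasing bijections of $\R$ which fix $0$. The function $g_0$ gives the share of an outside party, like the dummy player of \cite{guo}. Given $\bm X$ and $\bm P$, define $\lambda_\Eset\in\R$ and the payoffs of staying players by
\begin{equation}\label{eqshare}
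g_0(\lambda_\Eset)+\sum_{k\notin\Eset}g_k(\lambda_\Eset)=\sum_{i\in\Eset}(X_i-P_i),\qquad V_k(\Eset)=P_k-g_k(\lambda_\Eset),\quad k\notin\Eset .
\end{equation}

\begin{proposition}[Value by Minimisation]
Theorem \ref{thmconstruct} applies to the game \eqref{eqshare}. The value is the unique minimiser over the orthant $\mathbb O=\{\bm x\in\R^m: x_k\geq X_k,\ k\in\Mset\}$ of
\[
\Phi(\bm x)=\Gamma_0\Big(\sum_{k=1}^m(x_k-P_k)\Big)+\sum_{k=1}^m\Gamma_k(P_k-x_k),\qquad\Gamma_k(u)=\int_0^ug_k^{-1}(v)\,dv .
\]
\end{proposition}
\begin{proof}
Let $i\notin\Eset$ and $\Eset'=\Eset\cup\{i\}$. Subtracting the equations for $\lambda_{\Eset'}$ and $\lambda_\Eset$ gives
\begin{equation}\label{eqsplit}
X_i-V_i(\Eset)=\sum_{j\in\{0\}\cup(\Mset\setminus\Eset')}\big(g_j(\lambda_{\Eset'})-g_j(\lambda_\Eset)\big).
\end{equation}
Every summand has the sign of $\lambda_{\Eset'}-\lambda_\Eset$, and for $j\neq0$ it equals $V_j(\Eset)-V_j(\Eset')$. So \eqref{eqweights} holds with weights in $[0,1]$, and Proposition \ref{propweights} applies.

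Put $\lambda=\lambda_{\Eset^*}$. We have $\bm V^*\in\mathbb O$, and $\sum_k(V_k^*-P_k)=g_0(\lambda)$ by \eqref{eqshare}. Hence
\[
\partial_k\Phi(\bm V^*)=\lambda-g_k^{-1}(P_k-V_k^*).
\]
This vanishes for $k\notin\Eset^*$. For $k\in\Eset^*$, put $\Eset=\Eset^*\setminus\{k\}$. Then $X_k\geq V_k(\Eset)$, so $\lambda\geq\lambda_\Eset$ by \eqref{eqsplit}, and $P_k-g_k(\lambda)\leq V_k(\Eset)\leq X_k=V_k^*$. Thus $\partial_k\Phi(\bm V^*)\geq0$. It follows that $\nabla\Phi(\bm V^*)\cdot(\bm x-\bm V^*)\geq0$ on $\mathbb O$. Since $\Phi$ is strictly convex, $\bm V^*$ is its unique minimiser there.
\end{proof}

If $g_k(\lambda)=a_k\lambda$ with $a_0=1-\sum_{k\in\Mset}a_k>0$, then \eqref{eqshare} becomes \eqref{eqguo}, and $2\Phi(\bm x)$ is the squared distance from $\bm x$ to $\bm P$ in the norm used in \cite{guo}. This is the projection formula of that paper in the non zero-sum case.

\section{Multiple Period Stochastic Games}\label{secmulti}

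We now adapt the recursive game of \cite{guo,gr-affine} to nonlinear payoffs. Fix a probability space $(\Omega,\Filt,\mathbb P)$, a filtration $(\Filt_t)_{t=0}^T$, and an adapted integrable process $\bm X_t$ in $\R^m$. For $t<T$, let $\bm F_t(\Eset,\bm p)$ be the random payoff vector when $\Eset$ exercises at time $t$ and the continuation vector is $\bm p$. Assume the following.
\begin{itemize}
\item For each $\Eset$, the map $(\omega,\bm p)\mapsto\bm F_t(\Eset,\bm p)$ is $\Filt_t\otimes\mathcal B(\R^m)$-measurable, and $|\bm F_t(\Eset,\bm p)|\leq\xi+C|\bm p|$ for an integrable $\xi$ and a constant $C$.
\item For each $(\omega,\bm p)$, the map $\Eset\mapsto\bm F_t(\Eset,\bm p)$ is a WUC single period stopping game without cyclic squares, with exercise payoffs $\bm X_t$ and $\bm F_t(\emptyset,\bm p)=\bm p$.
\end{itemize}
Set $\bm U_T=\bm X_T$ and $\Eset^*_T=\Mset$. For $t<T$, define recursively
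\[
\bm P_t=\EP(\bm U_{t+1}\,|\,\Filt_t),\qquad\bm U_t=\bm F_t(\Eset^*_t,\bm P_t),
\]
where $\Eset^*_t$ is the set given by Theorem \ref{thmconstruct} for the game $\bm F_t(\cdot,\bm P_t)$. This set is determined by finitely many comparisons of $\Filt_t$-measurable variables. So $\Eset_t^*$ and $\bm U_t$ are $\Filt_t$-measurable, and $\bm U_t$ is integrable.

\begin{definition}[Recursive Game]
In the game $\Game_t$, each player $k$ chooses a stopping time $s_k$ with values in $\{t,\ldots,T\}$. Put $\widehat s=\min_ks_k$ and $\Aset_u=\{k: s_k=u\}$. The realised payoff $\bm R(s)$ is $\bm F_u(\Aset_u,\bm P_u)$ on $\{\widehat s=u\}$ for $u<T$, and $\bm X_T$ on $\{\widehat s=T\}$. The expected payoff is $\bm V_t(s)=\EP(\bm R(s)\,|\,\Filt_t)$. Expected payoffs are compared almost surely.
\end{definition}

\begin{theorem}\label{thmmulti}
Under the two assumptions above, the stopping times $\tau_k=\min\{u\geq t: k\in\Eset^*_u\}$ form an optimal equilibrium of $\Game_t$, and the value of $\Game_t$ is $\bm U_t$.
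\end{theorem}
\begin{proof}
For any profile $s$ and $t\leq u<T$,
\[
\I_{\{\widehat s\geq u\}}\bm F_u(\Aset_u,\bm P_u)=\I_{\{\widehat s=u\}}\bm R(s)+\EP\big(\I_{\{\widehat s\geq u+1\}}\bm U_{u+1}\,\big|\,\Filt_u\big).
\]
Subtract $\I_{\{\widehat s\geq u\}}\bm U_u$, condition on $\Filt_t$ and sum over $u$. This yields
\begin{equation}\label{eqtele}
\bm V_t(s)-\bm U_t=\sum_{u=t}^{T-1}\EP\Big(\I_{\{\widehat s\geq u\}}\big(\bm F_u(\Aset_u,\bm P_u)-\bm F_u(\Eset^*_u,\bm P_u)\big)\,\Big|\,\Filt_t\Big).
\end{equation}
If $s_i=\tau_i$, then on $\{\widehat s\geq u\}$ player $i$ belongs to $\Aset_u$ exactly when he belongs to $\Eset^*_u$. Recall that $\Eset^*_u$ is an optimal equilibrium of $\bm F_u(\cdot,\bm P_u)$. So the $k$-th coordinate of each term in \eqref{eqtele} is non-negative if $s_k=\tau_k$, and non-positive if $s_{-k}=\tau_{-k}$. Both assertions follow.
\end{proof}

In particular, $\bm P_t$ is the conditional expectation of the value of $\Game_{t+1}$. When $\bm F_t$ is given by \eqref{eqguo}, the expected payoffs therefore agree with those of the recursive game in \cite{guo}.

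\appendix
\section{Appendix}

\subsection{Proof of Lemmas \ref{lemopt} and \ref{lemtwo}}\label{appprelim}

\begin{proof}[Proof of Lemma \ref{lemopt}]
(a) We show, for all WUC games at once, that $V_k(s)\geq V_k(z)$ if $z$ is an equilibrium and $s_k=z_k$. The proof is by induction on the distance between $s$ and $z$, the case $s=z$ being trivial.

Suppose that for some $i$ with $s_i\neq z_i$, the move $d=(i,z_i)$ is weakly profitable at $s$. Then $V_k(s)\geq V_k(sd)\geq V_k(z)$ by \eqref{eqW} and the induction hypothesis. If there is no such $i$, then $s$ is an equilibrium of $\B(s,z)$, and any $i$ with $s_i\neq z_i$ satisfies
\[
V_i(s)>V_i([z_i,s_{-i}])\geq V_i(z)\geq V_i([s_i,z_{-i}])\geq V_i(s).
\]
Here the second inequality is the induction hypothesis for $z$, and the last is the induction hypothesis for $s$ in $\B(s,z)$. This is a contradiction.

(b) Both profiles are optimal in $\B(s,z)$, so we may assume $\bm V(s)=\bm V(z)=\bm0$. Every profile $w$ of $\B(s,z)$ has $w_k\in\{s_k,z_k\}$, so $V_k(w)\geq0$ for all $k$. We prove $\bm V(w)=\bm0$ by induction on the distance from $z$. At distance one, the move from $z$ to $w$ is weakly profitable but not profitable, so it is neutral and $\bm V(w)=\bm0$. At a larger distance, two different players $i$ and $j$ can each reach $w$ by a move from a profile closer to $z$. Both moves are weakly profitable. By \eqref{eqW}, $V_l(w)\leq0$ for all $l\neq i$ and for all $l\neq j$, hence for all $l$.
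\end{proof}

\begin{proof}[Proof of Lemma \ref{lemtwo}]
The case $m=1$ is trivial. Otherwise, let all players other than $i$ and $j$ be inactive, and consider the matrix $A=V_i-V_j$ on $\Strat_i\times\Strat_j$. By \eqref{eqW}, a move of $i$ changes $A$ and $V_i$ by amounts of the same sign (positive, zero or negative). A move of $j$ does the same for $-A$ and $V_j$. So the equilibria of any subgame are the saddle points of the corresponding submatrix. Shapley's theorem \cite{shapley} states that a finite real matrix has a saddle point if each of its $2\times2$ submatrices has one. As no square is cyclic, the game has an equilibrium. It is optimal by Lemma \ref{lemopt}(a).
\end{proof}

\subsection{Proof of Lemma \ref{lemreduce}}\label{appreduce}

For two strategies per player and no ties, the passage to $\Game^n$ is analogous to the inherited orientations of cubes used by Szab\'o and Welzl \cite{szabo}.

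\begin{proof}
Write $\phi=\phi_n$ and $Y=Y_n$. Let $t,t'\in\Strat_{-n}$ differ only in coordinate $k$. If $V_k^n(t')\geq V_k^n(t)$ and $y\in Y(t)$, then \eqref{eqred} gives
\begin{equation}\label{eqlift}
V_k([t',y])\geq V^n_k(t')\geq V^n_k(t)=V_k([t,y]).
\end{equation}
By \eqref{eqW}, $V_l^n(t')\leq V_l([t',y])\leq V_l([t,y])=V_l^n(t)$ for $l\neq k,n$. So $\Game^n$ is WUC.

Now let $t\to t'$ in $\Game^n$, so that the middle inequality of \eqref{eqlift} is strict. By Lemma \ref{lemtwo}, the subgame $\{t,t'\}\times\Strat_n$ has an equilibrium. By \eqref{eqlift}, it is not of the form $[t,y]$. So it is $[t',y]$ with $y\in Y(t')$ and $V_k([t',y])\geq V_k([t,y])$. Hence
\begin{equation}\label{eqphi}
\phi(t')=V_n([t',y])\leq V_n([t,y])\leq\phi(t).
\end{equation}
This proves the second assertion. It also shows that $Y(t)\cap Y(t')\neq\emptyset$ if $\phi(t')=\phi(t)$.

Suppose that $t^1\to t^2\to t^3\to t^4\to t^1$ is a cyclic square of $\Game^n$, with active players $i$ and $j$. By \eqref{eqphi}, $\phi$ is constant on the square, and the sets $Y$ of consecutive profiles intersect. Call a step of the cycle \emph{harmful} if it strictly lowers the reduced payoff of the other active player. Since $V_j^n$ rises on both steps of $j$, one of the steps of $i$ is harmful. Likewise one of the steps of $j$ is harmful. Any step of $i$ is adjacent to any step of $j$, so we may assume that $t^1\to t^2$ and $t^2\to t^3$ are harmful.

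A harmful step $t\to t'$ satisfies $Y(t')\subseteq Y(t)$. To see this, let $l$ be the harmed player and $y\in Y(t')$. Then
\[
V_l([t',y])=V_l^n(t')<V_l^n(t)\leq V_l([t,y]).
\]
By \eqref{eqWW}, $[t,y]\to[t',y]$ in $\Game$. By \eqref{eqW}, $V_n([t,y])\geq V_n([t',y])=\phi(t')=\phi(t)$, so $y\in Y(t)$.

Therefore $Y(t^3)\subseteq Y(t^2)\subseteq Y(t^1)$, and any $y\in Y(t^3)\cap Y(t^4)$ lies in all four sets. By \eqref{eqred}, the profiles $[t^1,y],\ldots,[t^4,y]$ form a cyclic square of $\Game$, a contradiction.
\end{proof}

\subsection{Proof of Lemmas \ref{lemrank} and \ref{lempath}}

\begin{proof}[Proof of Lemma \ref{lemrank}]
Let $e$ and $f$ be neutral at $z$, with owners $i\neq j$. Then $\bm V(ze)=\bm V(zf)=\bm0$. Apply \eqref{eqW} in both directions between $zef$ and each of $ze$ and $zf$. For $k\in\{i,j\}$ and any $l\neq k$, this gives
\[
V_k(zef)\geq0\ \Longrightarrow\ V_l(zef)\leq0,\qquad V_k(zef)\leq0\ \Longrightarrow\ V_l(zef)\geq0 .
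\]
So $V_i(zef)$ and $V_j(zef)$ are both zero or have strictly opposite signs, which is the stated equivalence. One of them is non-negative and the other is non-positive, so also
\begin{equation}\label{eqthird}
V_l(zef)=0\qquad\text{for }l\neq i,j.
\end{equation}
Write $e\prec f$ if $V_i(zef)<0<V_j(zef)$. It suffices to show that this relation has no directed cycle, since $\rho$ can then be taken from a topological ordering.

First we show that $e\prec f\prec g$ implies $e\prec g$ when the respective owners $i,j,k$ are distinct. Let $\alpha,\beta,\gamma$ be the payoffs of $i,j,k$ at $zefg$. By \eqref{eqthird}, $V_i(zfg)=V_j(zeg)=0$. Suppose that $\alpha\geq0$. Then $e$ is weakly profitable at $zfg$, so $\beta\leq V_j(zfg)<0<V_j(zef)$. By \eqref{eqWW}, $g$ is profitable at $zef$, and so $\alpha\leq V_i(zef)<0$, a contradiction. Thus $\alpha<0$. This means $zefg\to zfg$, whence $\gamma\geq V_k(zfg)>0$. Finally, compare $zefg$ with $zeg$ using \eqref{eqW}. If $\beta\geq0$, then $V_k(zeg)\geq\gamma>0$. If $\beta\leq0$, then $V_i(zeg)\leq\alpha<0$. In either case $e\prec g$.

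Now suppose that $\prec$ has a cycle, and take a shortest one. By the previous paragraph, no three consecutive moves in it have distinct owners. So the owners alternate between two players $i$ and $j$. Consider the subgame in which $i$ and $j$ choose among their moves in the cycle, while the others play $z$. For each strategy of $i$, its successor in the cycle makes $V_i$ negative. For each strategy of $j$, its successor makes $V_i$ positive. So the maximin payoff of $i$ is negative and his minimax payoff is positive. This contradicts Lemma \ref{lemtwo}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lempath}]
Fix an equilibrium $z$, normalise $\bm V(z)=\bm0$, and take $\rho$ from Lemma \ref{lemrank}. Let $K$ be the set of profiles reachable from the given profile by zero or more profitable moves. Let $K_0$ consist of the elements of $K$ at minimal distance from $z$. At $s\in K_0$ no move towards $z$ is profitable, so $s$ is an equilibrium of $\B(s,z)$. By Lemma \ref{lemopt}(b),
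\begin{equation}\label{eqflat}
\bm V=\bm0\ \text{ on }\B(s,z),\qquad s\in K_0.
\end{equation}
In particular, each move $(i,s_i)$ is neutral at $z$. Choose $s\in K_0$ to maximise
\[
\sigma(s)=\sum_{i:\,s_i\neq z_i}\rho\big((i,s_i)\big),
\]
and put $I=\{i: s_i\neq z_i\}$. We show that $s$ is an equilibrium.

Suppose that $d$, with owner $p$, is profitable at $s$. Consider the subgame $L=\{wd: w\in\B(s,z)\}$, in which $p$ is inactive. Since $V_p(sd)>0\geq V_p(zd)$, Lemma \ref{lemopt}(a) shows that $sd$ is not an equilibrium of $L$. So some $i\in I\setminus\{p\}$ gains at $sd$ by switching to $z_i$. The resulting profile $s'$ lies in $K$, and it differs from $z$ only within $(I\cup\{p\})\setminus\{i\}$. Minimality of the distance forces $p\notin I$, $s'_p\neq z_p$ and $s'\in K_0$.

By \eqref{eqflat}, $\bm V=\bm0$ on $\B(s',z)$. This subgame contains $zd$, so $d$ is neutral at $z$. Moreover, $s'$ is an equilibrium of $L$: player $i$ has just moved profitably, and the moves of the other players in $L$ lead from $s'$ to profiles in $\B(s',z)$. By Lemma \ref{lemopt}(a), $V_p\geq0$ on $L$. So $d$ is weakly profitable at every profile of $\B(s,z)$, and \eqref{eqW} gives $V_j\leq0$ on $L$ for all $j\neq p$. Since $z$ is optimal, the strategy $z_j$ guarantees $0$ to player $j$. Hence switching to $z_j$ is weakly profitable everywhere in $L$, for each $j\in I$.

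Starting at $sd$, let the players of $I\setminus\{i\}$ switch to $z$ one at a time. The final profile is $zed$, where $e=(i,s_i)$. By \eqref{eqW},
\[
V_i(zed)\leq V_i(sd)<V_i(s')=0 .
\]
Lemma \ref{lemrank} gives $\sigma(s')-\sigma(s)=\rho(d)-\rho(e)>0$, contradicting the choice of $s$.
\end{proof}

\subsection{Proof of Lemma \ref{lemcube}}\label{appcube}

\begin{proof}
Put $s'=se$, so that $\bm V(s')=\bm0$. The hypotheses and \eqref{eqWW} give
\begin{equation}\label{eqarrows}
s\to sd\to s'd\to s'\qquad\text{and}\qquad s'\to s'f\to sf .
\end{equation}
If $p=q$, then $sd\to s'd\to s'f\to sf\to sd$ is a cyclic square. So $p\neq q$.

The closed walk $s,sd,s'd,s',s$ consists of weakly profitable moves of $p$ and $n$. Along it $V_q$ never increases, so it is constant. Similarly, $V_p$ is constant along the closed walk $s',s'f,sf,s,s'$. Therefore
\[
V_q(sd)=V_q(s'd)=0,\qquad V_p(sf)=V_p(s'f)=0 .
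\]

If $V_p(s'df)>0$, then $s'f\to s'df$, and $s'df\to s'd$ by \eqref{eqWW}. Together with $s'd\to s'\to s'f$ from \eqref{eqarrows}, this is a cyclic square. So $V_p(s'df)\leq0=V_p(s'f)$, and \eqref{eqW} gives $V_q(s'df)\geq V_q(s'f)>0$. Then $f$ is profitable at $s'd$, so $V_p(s'df)\leq V_p(s'd)<0$. We have shown that
\begin{equation}\label{eqtop}
V_p(s'df)<0<V_q(s'df).
\end{equation}

Suppose that $V_p(sdf)\geq0$. Then $d$ is weakly profitable at $sf$, so $V_q(sdf)\leq V_q(sf)\leq0$. By \eqref{eqtop}, the move of player $n$ from $sdf$ to $s'df$ harms $p$, while its reverse harms $q$. By \eqref{eqWW} both moves are profitable, which is impossible. Hence $V_p(sdf)<0$.

It follows that $s\to sd\to sdf\to sf$, where the middle step uses \eqref{eqWW}. As this square is not cyclic, $V_q(sf)\geq0$. Therefore $V_q(sf)=0$.
\end{proof}

\end{document}
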